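\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{o_p(n^{-1/2})}

\title{A Short Proof of Model and Rate Double Robustness\\ for the Hazard Difference under Competing Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rava and Xu (2021) introduced two estimators of the conditional cause-specific hazard difference. Their main result is that both are model doubly robust and rate doubly robust. We give one short proof for both estimators, both kinds of robustness and any number of failure types. Integration by parts puts the errors of the two nuisance estimators in the same form, and a single maximal inequality then controls them. The result as originally stated is false, as we show by counterexamples, so we prove it with two corrections: the nuisance estimators must not overfit, and the product of the censoring and outcome error rates must be replaced by an integral of one error against the other. Neither correction can be omitted. Both hold automatically for the smooth semiparametric working models of the original paper, and neither is needed for consistency.
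\end{abstract}

\section{Introduction}

In a cohort study of aging, a participant may die before cognitive impairment develops, and exposures such as mid-life drinking are not randomized. To estimate an exposure effect from such data, \citet{RX}, henceforth RX, described it by a constant difference between cause-specific hazards and left the effect of the covariates unspecified. They proposed two scores for this difference, extending the work of \citet{Dukes} and \citet{Hou} on a single type of failure. Each score involves two sets of nuisance functions: the propensity score together with the censoring distribution, and the cumulative hazards of the untreated.

The main result of RX, in their Sections 4.1 and 4.2, is that both estimators are consistent and asymptotically normal in three cases. In cases (a) and (b) one set of nuisance functions is estimated correctly at root-$n$ rate, while the other may be misspecified. This is model double robustness. In case (c) both sets are estimated consistently, at rates whose product is $o(n^{-1/2})$. This is rate double robustness. Their proof treats the two scores separately, splits the dependence of the first score on the treatment effect into twelve terms, and verifies a martingale central limit theorem for each score. All references to RX are to the arXiv version of December 2021.

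The closest later arguments are those of \citet{Wang}, for left truncated data, and of \citet{Ying}, for a general class of estimating equations. For model double robustness they require both nuisance estimators to be asymptotically linear, one of them with a remainder controlled in total variation. For rate double robustness they give a separate argument based on cross-fitting \citep{Chern}. They observe, as do \citet{Luo}, that when both nuisance functions depend on time, the rate condition should concern an integral of one error against the other.

Here we write both scores as the integral of a weight against a residual. If the outcome model is right, the residual is a conditionally centered random measure. If the treatment and censoring models are right, so is the differential of the weighted at-risk process. Thus, after integration by parts, each first order error that has to vanish is a small function integrated against independent centered measures. One maximal inequality disposes of both, with or without cross-fitting. The same inequality disposes of the second order error in cases (a) and (b), with no rate or expansion for the misspecified estimator. A contraction argument and the ordinary central limit theorem finish the proof.

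The statement of RX cannot be proved exactly as printed, because it is false. It admits nuisance estimators that overfit, and it uses a product of uniform rates where the integral just mentioned is needed. We therefore prove all of its conclusions after correcting these two points, and show by example that neither correction can be omitted.

Sections \ref{s:eff} and \ref{s:scores} recall the two preliminary theorems of RX, which we also prove directly. Section \ref{s:inf} states the main theorem and compares its hypotheses with theirs. Section \ref{s:ex} gives the counterexamples, and Section \ref{s:disc} is a brief discussion. The remaining proofs are in Section \ref{s:supp}. No result of RX is used.

\subsection{Model and Notation}

A subject has a binary treatment $A$, covariates $Z$, a failure time $T$ of type $\epsilon\in\{1,\ldots,J\}$, and a continuous censoring time $C$ independent of $(T,\epsilon)$ given $(A,Z)$. Put $X=\min(T,C)$, $Y(t)=\one\{X\ge t\}$ and $N_j(t)=\one\{X\le t,\,T\le C,\,\epsilon=j\}$. We observe $n$ independent copies of $O=(A,Z,Y,N_1,\ldots,N_J)$ on a finite interval $[0,\tau]$, and $\Pn$ is the average over them. Integrals are over $[0,\tau]$ unless marked otherwise. The cause-specific hazards are
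\begin{equation}\label{model}
h_j(t|A,Z)=\beta_jA+\lambda_j(t,Z),\qquad j=1,\ldots,J.
\end{equation}
Let $\Lambda_j(t,z)=\int_0^t\lambda_j(u,z)du$, $\pi(z)=P(A=1|Z=z)$ and $S_c(t|a,z)=P(C\ge t|A=a,Z=z)$. The two sets of nuisance functions are
\[
\eta(t,z)=\{S_c(t|0,z),\,S_c(t|1,z),\,\pi(z)\}^\top,\qquad \Lambda=(\Lambda_1,\ldots,\Lambda_J)^\top .
\]
A subscript $0$ marks a true value and a subscript $+$ a sum over $j$. Thus
\begin{equation}\label{risk}
E\{Y(t)|A,Z\}=S_{c0}(t|A,Z)\exp\{-\beta_{+0}At-\Lambda_{+0}(t,Z)\}.
\end{equation}
The residuals are $dM_j(t;\beta,\Lambda)=dN_j(t)-Y(t)\{\beta_jA\,dt+d\Lambda_j(t,Z)\}$. At the true values we write $M_j$. These are martingales, and for predictable square-integrable integrands \citep[Chapter II]{ABGK}
\begin{equation}\label{iso}
E\Big(\int f\,dM_j\int g\,dM_l\Big)=\one\{j=l\}\,E\int fgYh_j\,dt=\one\{j=l\}\,E\int fg\,dN_j .
\end{equation}

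For a function $f$ of time and possibly other arguments, $\|f\|$ is its supremum norm, and $\|f\|_V$ is $\|f\|$ plus the supremum of its total variation in time. For arrays we take the maximum over entries. Survival functions and their estimates are taken left-continuous. Cumulative hazards and their estimates are right-continuous and vanish at $0$. If $f$ is left-continuous with bounded variation, $\nu_f$ denotes the signed measure on $[0,\tau]$ with
\[
\nu_f[t,\tau]=f(t).
\]
We write $\lesssim$ for an inequality up to a nonrandom constant free of $n$. Suprema are assumed measurable.

\section{Semiparametrically efficient score for $\beta$}\label{s:eff}

The following is Theorem 1 of RX. It motivates their second score but is not needed for the asymptotic theory.

\begin{theorem}\label{t:eff}
Suppose $E\int Yh_j^{-1}dt<\infty$ for each $j$. In model \eqref{model}, the $j$th component of the efficient score is $\int(A-m_j)h_j^{-1}dM_j$, where
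\[
m_j(t,Z)=\frac{E\{Ah_j^{-1}(t|A,Z)S_{c0}(t|A,Z)e^{-\beta_{+0}At}\,|\,Z\}}{E\{h_j^{-1}(t|A,Z)S_{c0}(t|A,Z)e^{-\beta_{+0}At}\,|\,Z\}} .
\]
\end{theorem}

\section{Doubly robust scores}\label{s:scores}

Both scores of RX have the form
\begin{equation}\label{score}
S(\beta;\eta,\Lambda)=\int H(t;\beta_+,\eta)\,dM(t;\beta,\Lambda),\qquad
H=\kappa(t,Z)\,\frac{e^{\beta_+At}\{A-\pi(Z)\}}{S_c(t|A,Z)},
\end{equation}
where $M$ is the vector of residuals. Score 1 has $\kappa=1$, and Score 2 has
\[
\frac1{\kappa(t,Z)}=\frac{\pi(Z)}{S_c(t|0,Z)}+\frac{\{1-\pi(Z)\}e^{\beta_+t}}{S_c(t|1,Z)} .
\]
Indeed, setting $A=0$ and $A=1$ shows that the latter choice gives $H=A-\mathcal E$, where $\mathcal E=\kappa\pi/S_c(t|0,Z)$ is the function in their equation (7).

Let $H_0$ be the weight at the true values. By \eqref{risk},
\begin{equation}\label{bal}
E\{H_0(t)Y(t)|A,Z\}=\kappa_0(t,Z)e^{-\Lambda_{+0}(t,Z)}\{A-\pi_0(Z)\},
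\quad\text{so}\quad E\{H_0(t)Y(t)|Z\}=0 .
\end{equation}
This is the decoupling device of \citet[Lemmas 1 and 2]{Hou}. It gives Theorem 2 of RX at once, for bounded weights and $\|\Lambda\|_V<\infty$.

\begin{theorem}\label{t:dr}
For either score, $E\,S(\beta_0;\eta,\Lambda)=0$ if $\eta=\eta_0$ or $\Lambda=\Lambda_0$.
\end{theorem}
\begin{proof}
Martingale integrals have mean zero, so $E\,S(\beta_0;\eta,\Lambda)=-E\int E(HY|Z)\,d(\Lambda-\Lambda_0)$.
\end{proof}

\section{Estimation and inference}\label{s:inf}

Let $\hat\eta$, with values in $[0,1]^3$, estimate $\eta$. As in Assumption 8 of RX, the estimator of $\Lambda$ may depend affinely on $\beta$:
\[
\hat\Lambda_j(t,z;\beta)=\hat\Lambda_j(t,z)-(\beta_j-\beta_{j0})\hat Q_j(t,z).
\]
RX use the linear working model $G_j(t)+\gamma_j^\top zt$ of \citet{LY}. Their ordinary and weighted Breslow estimators have $d\hat Q_j=\{\Pn(AY)/\Pn Y\}dt$ and $d\hat Q_j=dt$, respectively. An estimator free of $\beta$ has $\hat Q=0$. The treatment effect is estimated by a root of
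\[
U_n(\beta)=\Pn S\{\beta;\hat\eta,\hat\Lambda(\cdot\,;\beta)\}.
\]
We allow the sample to be divided in advance into a fixed number of folds, each with its own nuisance estimates. The conditions below then apply to each fold. The estimators of RX have a single fold.

\begin{assumption}\label{A}
The estimators $\hat\eta,\hat\Lambda,\hat Q$ converge uniformly in probability to nonrandom limits $\eta^*,\Lambda^*,Q^*$, and their norms $\|\cdot\|_V$ are bounded by a constant with probability tending to one. Either $\eta^*=\eta_0$ or $\Lambda^*=\Lambda_0$. Also $\|\Lambda_0\|<\infty$, and for some $c>0$ we have $S_{c0},S_c^*\ge c$ and $\pi_0,\pi^*\in[c,1-c]$.
\end{assumption}

Write $H^*,M^*$ for the weight and residual at $(\beta_0,\eta^*,\Lambda^*)$, and $\hat H,\hat M$ for those at $(\beta_0,\hat\eta,\hat\Lambda)$. The limit of $-\nabla U_n(\beta_0)$ will be the matrix $D$ with entries
\[
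D_{jl}=\one\{j=l\}w_j+v_j,\qquad
w_j=E\int H^*Y(A\,dt-dQ_j^*),\qquad v_j=-E\int\partial_{\beta_+}H^*\,dM_j^* .
\]
The limiting variance, here as in RX, is expressed through $D^{-1}$. This inverse exists in the natural situations.

\begin{lemma}\label{l:D}
Under Assumption \ref{A}, $D$ is nonsingular in each of the following cases:
\begin{enumerate}
\item[(i)] $\eta^*=\eta_0$ and $\Lambda^*=\Lambda_0$, in which case $D=wI$ with $w=E\int H_0AY\,dt>0$;
\item[(ii)] $\Lambda^*=\Lambda_0$ and $dQ_j^*=q_j\,dt$ with $0\le q_j\le1$, as for the three choices of $\hat Q$ above;
\item[(iii)] $\eta^*=\eta_0$ and the working all-cause cumulative hazard $\Lambda_+^*(t,z)+\beta_{+0}at$ is nondecreasing in $t$ for $a=0,1$.
\end{enumerate}
\end{lemma}

Three further notions are needed for asymptotic normality.

\medskip\noindent\emph{Uniform linearity.} An estimator $\hat f$ of $f_0=\eta_0$ or $\Lambda_0$ is \emph{uniformly linear} if
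\[
\|\hat f-f_0\|=O_p(n^{-1/2}),\qquad \|\hat f-f_0-\dot f\,\Pn\sigma\|=\negl .
\]
Here $\dot f(t,z)$ is a nonrandom matrix with $\|\dot f\|_V<\infty$, and $\sigma(t;O)$ is a left- or right-continuous vector process with mean zero and $E\|\sigma(\cdot\,;O)\|_V^2<\infty$. For a smooth working model, $\sigma$ is the influence function of its parameters and $\dot f$ is its derivative with respect to them.

\medskip\noindent\emph{No overfitting.} Call a class $\F$ of functions \emph{small} if its covering numbers satisfy
\[
\log N\{\varepsilon,\F,L_2(\mu)\}\le K\varepsilon^{-r},\qquad 0<\varepsilon\le1,
\]
for all probability measures $\mu$, with constants $K$ and $r\in(0,2)$ free of $n$. We call $\hat\Lambda$ \emph{tame} if, with probability tending to one, it lies in a small class determined by the other folds and $Z_1,\ldots,Z_n$. We call $\hat\eta$ \emph{tame} if the same holds with $(A_i,Z_i)$ in place of $Z_i$, or if the processes $\hat\eta(t,Z_i)$ are predictable in the filtration of the whole sample.

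Any cross-fitted estimator is tame, since a class with one member is small. Functions of time with $\|\theta\|_V\le K$ form a small class, by (E3) in Section \ref{s:tools}. Hence any working model $g\{t,z,\theta(t)\}$ that is uniformly Lipschitz in $\theta$ is tame when fitted on the whole sample with $\|\hat\theta\|_V$ bounded. This includes the logistic, Cox and linear working models with bounded covariates. Moreover, $\hat\pi$ may be \emph{any} function of $(A_i,Z_i)_{i\le n}$, such as a boosted fit on the whole sample.

\medskip\noindent\emph{The cross integral.} Following \citet{Wang} and \citet{Ying}, we measure the joint error by
\[
\rho_n=\max_j\Big\|\int_0^{\,\cdot}(\hat\eta-\eta^*)\,d(\hat\Lambda_j-\Lambda_j^*)\Big\| .
\]

\subsection{Asymptotic properties using Scores 1 and 2}

\begin{theorem}\label{t:main}
Let Assumption \ref{A} hold and let $D$ be nonsingular. For either score there is a fixed ball around $\beta_0$ in which, with probability tending to one, $U_n$ has exactly one root $\hat\beta$. This root is consistent, and
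\begin{equation}\label{root}
\hat\beta-\beta_0=\{D^{-1}+o_p(1)\}\,U_n(\beta_0).
\end{equation}
In each of the following cases, with $\psi=\int H^*dM^*+\xi$,
\[
\sqrt n(\hat\beta-\beta_0)=\sqrt n\,D^{-1}\Pn\psi+o_p(1)\ \overset{d}{\longrightarrow}\ \mathcal N\{0,\;D^{-1}\mathrm{Var}(\psi)(D^{-1})^\top\}.
\]
\begin{enumerate}
\item[(a)] $\eta^*=\eta_0$, $\hat\eta$ is uniformly linear and $\hat\Lambda$ is tame. Here
\[
\xi(o)=E\int\partial_\eta H^*(t)\,\dot\eta(t,Z)\,\sigma(t;o)\,dM^*(t).
\]
\item[(b)] $\Lambda^*=\Lambda_0$, $\hat\Lambda$ is uniformly linear and $\hat\eta$ is tame. Here
\[
\xi(o)=-E\int\dot\Lambda(t,Z)\,\sigma(t;o)\,\nu_{H^*Y}(dt).
\]
\item[(c)] $\eta^*=\eta_0$, $\Lambda^*=\Lambda_0$, both estimators are tame, and $\rho_n=\negl$. Here $\xi=0$, and the limiting variance is diagonal with entries
\[
E\int H_0^2\,dN_j\Big/\Big(E\int H_0AY\,dt\Big)^2 .
\]
Replacing $E$ by $\Pn$ and $H_0$ by $H(\cdot\,;\hat\beta_+,\hat\eta)$ estimates it consistently.
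\end{enumerate}
In (a), uniform linearity may be replaced by $\rho_n=\negl$ together with
\begin{equation}\label{high}
\Pn\{S(\beta_0;\hat\eta,\Lambda^*)-S(\beta_0;\eta^*,\Lambda^*)\}=\Pn\xi+\negl
\end{equation}
for some $\xi$ with mean zero and finite variance. The same holds in (b), with $S(\beta_0;\eta^*,\hat\Lambda)$ as the first term of \eqref{high}.
\end{theorem}

\subsection{Comparison with the original statement}

RX denote the uniform convergence rates of $\hat S_c$, $\hat\pi$ and $\hat\Lambda$ by $a_n$, $b_n$ and $c_n$.

\medskip\noindent\underline{\it Remark 1}: There are two substantive changes. The first is tameness. The second is the condition $\rho_n=\negl$, which accompanies \eqref{high} and replaces $(a_n+b_n)c_n=o(n^{-1/2})$ in (c). The propensity coordinate of $\rho_n$ is always $O_p(b_nc_n)$, so only the censoring coordinate is affected. By \eqref{two} below, the original product condition suffices if $a_n$ or $c_n$ is a rate in $\|\cdot\|_V$. By Lemma \ref{l:lin}, no product condition is needed if either estimator is uniformly linear. For the smooth semiparametric working models of RX, both changes therefore hold automatically.

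\medskip\noindent\underline{\it Remark 2}: Some regularity conditions have been made precise. Uniform linearity is their Assumptions A2 and B2, read uniformly in time and with the stated variation bounds, which take the place of A1 and B1. Condition \eqref{high} is their A$'$1 and B$'$1. The variation bound in Assumption \ref{A} is automatic for monotone estimates and holds for both Breslow estimators. Nonsingularity of $D$ stands for the inequalities in their Assumptions 8 and 9, which serve only that purpose. Their Assumptions C1, C2, C$'$1 and C$'$2 and the restriction to $J=2$ are not needed. As in their proof, $\hat\beta$ is the root near $\beta_0$. The variances are their $\Sigma^{(a)},\Sigma^{(b)},\Sigma^{(c)}$ and $\Gamma^{(a)},\Gamma^{(b)},\Gamma^{(c)}$, up to slips in the printed formulas such as signs and the position of a transpose.

\section{Counterexamples}\label{s:ex}

The examples and the proof of Theorem \ref{t:main} use the same identity. Since $d\hat M=dM^*-Y\,d(\hat\Lambda-\Lambda^*)$,
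\begin{equation}\label{dec}
U_n(\beta_0)=\Pn\int H^*dM^*+R_1-R_2-R_3,
\end{equation}
where
\begin{gather*}
R_1=\Pn\int(\hat H-H^*)\,dM^*,\qquad
R_2=\Pn\int H^*Y\,d(\hat\Lambda-\Lambda^*),\\
R_3=\Pn\int(\hat H-H^*)Y\,d(\hat\Lambda-\Lambda^*).
\end{gather*}
The first term of \eqref{dec} is $O_p(n^{-1/2})$ by Theorem \ref{t:dr}.

Take $\tau=1$ and $J=2$. Let $Z$, $A$, $C$ and $(T,\epsilon)$ be independent, with $Z$ uniform on $(0,1)$, $P(A=1)=1/2$, $C$ standard exponential and $h_1=h_2=1$. Then $\beta_0=0$. Use
\[
\hat\pi=1/2,\qquad \hat S_c(t|a,z)=e^{-t}/\{1+a\,u_n(t,z)\},\qquad u_n\ge0,\quad\|u_n\|\to0 .
\]
From \eqref{score}, $\hat H-H_0=g\,u_n+O(\|u_n\|^2)$, where $g=Ae^t/2$ for Score 1 and $g=1/4$ for Score 2. In every example both limits are the truth, and the boundedness, positivity and nondegeneracy assumptions of RX hold. Relation \eqref{root}, which requires neither correction, applies with $D=wI$ to any consistent sequence of roots.

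\subsection{Overfitting}

Let $\hat\Lambda$ satisfy Assumption \ref{A} with $\|\hat\Lambda-\Lambda_0\|=O_p(n^{-1/2})$. It may be the Lin--Ying estimator used by RX, or $\Lambda_0$ itself. Put
\[
u_n(t,z)=n^{-1/4}\,t\;\one\{z=Z_i\text{ for some }i\text{ with }Y_i(1)=1\}.
\]
Then $a_n=n^{-1/4}$ and $c_n=n^{-1/2}$, so the printed cases (b) and (c) apply. Almost surely the $Z_i$ are distinct, and a subject with $Y(1)=1$ has $dM_j=-dt$. Hence
\[
n^{1/4}R_{1j}\ \overset{p}{\longrightarrow}\ -E\Big\{Y(1)\int g\,t\,dt\Big\}<0,
\]
while $R_2$ and $R_3$ are $O_p(n^{-1/2})$ by \eqref{two}. So $n^{1/4}(\hat\beta_j-\beta_{j0})$ tends to a negative constant, for both scores.

The outcome estimator can overfit in the same way. Take $u_n=0$ and
\[
\hat\Lambda_j(t,z)=t+n^{-1/4}\,t\;\one\{z=Z_i\text{ for some }i\text{ with }A_i=1\},\qquad \hat Q=0.
\]
The hypotheses of the printed cases (a) and (c) hold. However, $R_1=R_3=0$ and $n^{1/4}R_{2j}=\Pn\int H_0AY\,dt\to w$, so $n^{1/4}(\hat\beta_j-\beta_{j0})\to-1$ in probability. In both examples $\rho_n=\negl$, so only tameness fails.

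\subsection{Oscillating errors}

Let $\varepsilon=n^{-1/3}$, $\hat Q=0$, and
\[
u_n(t)=\varepsilon\{1-\cos(t/\varepsilon)\},\qquad \hat\Lambda_j(t)=t+\varepsilon\sin(t/\varepsilon).
\]
Then $\hat S_c$ is nonincreasing, $\hat\Lambda_j$ is nondecreasing, and $a_nc_n=n^{-2/3}$, so the hypotheses of the printed case (c) hold. The estimates are nonrandom and hence tame, so cross-fitting cannot help. The terms $R_1$ and $R_2$ are averages of bounded independent centered variables, and are $O_p(n^{-1/2})$. Since $\cos x-\cos^2x+1/2$ has a bounded primitive, \eqref{two} gives
\[
R_{3j}=\varepsilon\,\Pn\int gY\{\cos(t/\varepsilon)-\cos^2(t/\varepsilon)\}\,dt+O(\varepsilon^2)
=-\frac{\varepsilon}{2}\,\Pn\int gY\,dt+O(\varepsilon^2).
\]
Thus $n^{1/3}(\hat\beta_j-\beta_{j0})$ tends to a positive constant. With $\varepsilon=n^{-1/2}$ instead, both versions of \eqref{high} hold with $\xi=0$, but the normal limit has nonzero mean. So the condition on $\rho_n$ cannot be dropped there either.

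\section{Discussion}

Beyond smoothness and boundedness, the proof of asymptotic normality uses only one property of the weight, namely \eqref{bal}. This is why the two scores need no separate treatment. The theorem covers any propensity learner fitted to the treatments and covariates of the whole sample. It does not cover every censoring learner fitted on the whole sample, and Section \ref{s:ex} shows that convergence rates alone cannot do so. For a method such as a random survival forest, cross-fitting guarantees tameness.

\section{Supplementary materials}\label{s:supp}

\subsection{Proof of Theorem \ref{t:eff}}

The log likelihood is $\sum_l\int(\log h_l\,dN_l-Yh_l\,dt)$ plus separate terms for the censoring hazard and the law of $(A,Z)$. Differentiating, the score for $\beta_j$ is $\int Ah_j^{-1}dM_j$. Likewise, the nuisance tangent space is the closed span of the integrals $\int g(t,Z)h_l^{-1}dM_l$, the integrals of functions of $(t,A,Z)$ against the censoring martingale, and the centered functions of $(A,Z)$.

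The proposed score differs from the score for $\beta_j$ by $\int m_jh_j^{-1}dM_j$, which lies in this space. Being an integral against $M_j$, it is orthogonal to generators of the last two kinds. By \eqref{iso}, its covariance with a generator of the first kind is
\[
\one\{j=l\}\,E\int g\,E\{(A-m_j)Yh_j^{-1}|Z\}\,dt,
\]
which is zero by \eqref{risk} and the definition of $m_j$. It is therefore the residual of the score for $\beta_j$ after projection on the nuisance tangent space. \qed

\subsection{Two lemmas}\label{s:tools}

For a finite signed measure $\mu$ on $[0,\tau]$, let $|\mu|$ be its total variation norm, and let $[\mu]$ be the supremum of $|\mu(I)|$ over intervals $I$. Abel's inequality states that
\begin{equation}\label{abel}
[f\mu]\le\|f\|_V\,[\mu].
\end{equation}
To see this, use the Jordan decomposition $f=f(0)+f_1-f_2$ and write $f_k=\int_0^{f_k(\tau)}\one\{f_k>s\}\,ds$. Each set $\{f_k>s\}$ is an interval, and $|f(0)|+f_1(\tau)+f_2(\tau)\le\|f\|_V$.

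In particular, if $F$ is right-continuous with bounded variation and $F(0)=0$, then
\begin{equation}\label{two}
\Big|\int f\,dF\Big|\le\min\big(\|f\|\,\|F\|_V,\ 2\|f\|_V\|F\|\big).
\end{equation}
If $f$ is left-continuous, then $|\nu_f|\le\|f\|_V$ and $[\nu_f]\le2\|f\|$, and Fubini's theorem gives integration by parts in the form
\begin{equation}\label{parts}
\int f\,dF=\int F\,d\nu_f .
\end{equation}
A random signed measure $\nu$ with $E|\nu|<\infty$ is \emph{centered} if $E\nu$ is the zero measure. It is enough to check this on the intervals $[t,\tau]$, or on the intervals $[0,t]$.

We use three textbook facts \citep[Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.7.5]{VW}. In them the $e_i$ are independent random signs and the constants are universal.
\begin{enumerate}
\item[(E1)] For independent mean zero processes $V_i$, $E\sup_f|\sum_iV_i(f)|\le2E\sup_f|\sum_ie_iV_i(f)|$.
\item[(E2)] If $0\in B\subset\mathbb R^n$, then $E\sup_{y\in B}|\sum_ie_iy_i|\lesssim\int_0^{\mathrm{diam}\,B}\{\log N(\varepsilon,B,\ell_2)\}^{1/2}d\varepsilon$.
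\item[(E3)] The class $\mathcal M$ of monotone functions from $\mathbb R$ to $[0,1]$ has $\log N\{\varepsilon,\mathcal M,L_2(\mu)\}\lesssim1/\varepsilon$ for every probability measure $\mu$.
\end{enumerate}
Subclasses, translates, finite products and pointwise Lipschitz images of small classes are small. In particular, (E3) and the Jordan decomposition show that $\{\theta:\|\theta\|_V\le K\}$ is a small class of functions of time.

\begin{lemma}\label{l:max}
Suppose that, given a $\sigma$-field $\G_n$, at most $n$ random signed measures $\nu_i$ are independent and centered, with $E(|\nu_i|^2\,|\,\G_n)\lesssim1$. Let the points $x_i$ and a small class $\F$ of real functions $f(t,x)$ be determined by $\G_n$. If $\delta_n=o_p(1)$, then
\[
\sup_{f\in\F,\ \|f\|\le\delta_n}\Big|\frac1n\sum_i\int f(t,x_i)\,\nu_i(dt)\Big|=\negl .
\]
\end{lemma}

\begin{proof}
An $o_p(1)$ sequence lies below some deterministic null sequence with probability tending to one, so we may take $\delta_n$ deterministic. Work conditionally on $\G_n$. Put $y_i(f)=\int f(t,x_i)\nu_i(dt)$ and $s^2=\sum_i|\nu_i|^2$, and let $\bar\nu_i$ be the total variation measure of $\nu_i$. By the Cauchy--Schwarz inequality,
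\[
\sum_i\{y_i(f)-y_i(g)\}^2\le\sum_i|\nu_i|\int(f-g)^2(t,x_i)\,\bar\nu_i(dt)=s^2\|f-g\|_{L_2(\mu)}^2
\]
for a probability measure $\mu$ free of $f$ and $g$. So, given the $\nu_i$, (E2) bounds the expected supremum of $|\sum_ie_iy_i(f)|$ by a constant times
\[
s\int_0^{2\delta_n}(1+K\varepsilon^{-r})^{1/2}d\varepsilon\lesssim s\,\delta_n^{1-r/2}.
\]
Since $E(s\,|\,\G_n)\lesssim\sqrt n$, (E1) and Markov's inequality finish the proof.
\end{proof}

Part (i) of the next lemma is the usual projection of a $V$-statistic. Part (ii) is a Helly--Bray type statement, in the spirit of \citet{Gill}, which here follows from Lemma \ref{l:max}.

\begin{lemma}\label{l:lin}
Let $\Delta$ be a coordinate of the error of a uniformly linear estimator, and let $\dot f$ be the corresponding row of the matrix in its expansion.
\begin{enumerate}
\item[(i)] If $\nu=\nu(\cdot\,;O)$ is a signed measure with $|\nu|\lesssim1$, then
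\[
\Pn\int\Delta(t,Z)\,\nu(dt)=\Pn\xi+\negl,\qquad \xi(o)=E\int\dot f(t,Z)\sigma(t;o)\,\nu(dt),
\]
and $\xi$ has mean zero and finite variance.
\item[(ii)] If $\delta_n=o_p(1)$ and $K$ is fixed, then $\int\Delta(t,z)\mu(dt)=\negl$, uniformly in $z$ and in all signed measures with $|\mu|\le K$ and $[\mu]\le\delta_n$.
\end{enumerate}
Consequently, under Assumption \ref{A}, $\rho_n=\negl$ if $\hat\eta$ or $\hat\Lambda$ is uniformly linear.
\end{lemma}

\begin{proof}
The measures have bounded norm, so we may discard the uniform $\negl$ remainder and take $\Delta=\dot f\,\Pn\sigma$. By linearity we may take $\sigma$ scalar.

(i) We have $E\xi=0$ by Fubini's theorem, and $|\xi(o)|\lesssim\|\sigma(\cdot\,;o)\|$. The two averages differ by $n^{-2}\sum_{i,k}\phi(O_i,O_k)$, where
\[
\phi(o',o)=\int\dot f(t,z')\sigma(t;o)\,\nu(dt;o')-\xi(o).
\]
This kernel has mean zero in either argument when the other is fixed, and $|\phi(o',o)|\lesssim\|\sigma(\cdot\,;o)\|$. The diagonal terms therefore sum to $O_p(n)$. The other terms are centered, and are uncorrelated unless they have the same pair of indices, so they also sum to $O_p(n)$.

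(ii) Suppose $\sigma$ is left-continuous; otherwise reverse time. Then $\nu_\sigma$ is centered with $E|\nu_\sigma|^2<\infty$, and by Fubini's theorem
\[
\int\Delta(t,z)\,\mu(dt)=\Pn\int F\,d\nu_\sigma,\qquad F(s)=\int_{[0,s]}\dot f(t,z)\,\mu(dt).
\]
Whatever $z$ and $\mu$ are, $F$ is a function of time with $\|F\|_V\lesssim1$, and $\|F\|\lesssim\delta_n$ by \eqref{abel}. So Lemma \ref{l:max} applies with $\G_n$ trivial.

Finally, if $\hat\eta$ is uniformly linear, apply (ii) with $\mu=\one_{[0,t]}\,d(\hat\Lambda_j-\Lambda_j^*)(\cdot,z)$. If $\hat\Lambda$ is uniformly linear, use \eqref{parts} and apply (ii) with $\mu=\nu_g$, where $g$ is a coordinate of $\one_{[0,t]}(\hat\eta-\eta^*)(\cdot,z)$. In both cases Assumption \ref{A} gives the bounds on $|\mu|$ and $[\mu]$, uniformly in $(t,z)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

With probability tending to one, the variation bounds of Assumption \ref{A} hold and $\hat S_c\ge c/2$. The pathwise bounds below are on this event. The limits $\eta^*,\Lambda^*,Q^*$ inherit the variation bounds. For each value of $A$, the weight $H$ is a smooth function of $(t,\beta_+,\eta)$ on the compact convex set where $t\in[0,\tau]$, $|\beta_+-\beta_{+0}|\le J$ and $\eta\in[c/2,1]^2\times[0,1]$. So $H$ and its derivatives are Lipschitz there. They also have $\|\cdot\|_V\lesssim1$ when evaluated along $\hat\eta$, $\eta^*$ or a convex combination of the two.

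\medskip\noindent\underline{Step 1: the root.} We have
\[
U_{nj}(\beta)=\Pn\int H(t;\beta_+,\hat\eta)\big\{d\hat M_j-(\beta_j-\beta_{j0})Y(A\,dt-d\hat Q_j)\big\},
\]
so the second derivatives of $U_n$ are bounded by a constant for $|\beta-\beta_0|\le1$. Each subject contributes to $U_n(\beta_0)$ and $\nabla U_n(\beta_0)$ a sum of integrals $\int\hat f\,d\hat F$, where $\hat F$ is one of $N_j$, $t$, $\hat\Lambda_j$, $\hat Q_j$. By \eqref{two}, replacing the estimates by their limits changes such an integral by at most
\[
\|\hat f-f^*\|\,\|\hat F\|_V+2\|f^*\|_V\|\hat F-F^*\|=o_p(1),
\]
uniformly over subjects. The law of large numbers and Theorem \ref{t:dr} now give
\begin{equation}\label{jac}
U_n(\beta_0)=o_p(1),\qquad \nabla U_n(\beta)=-D+o_p(1)+O(|\beta-\beta_0|),
\end{equation}
with the $o_p(1)$ term free of $\beta$. Hence on a small fixed closed ball around $\beta_0$, with probability tending to one, the map $\beta\mapsto\beta+D^{-1}U_n(\beta)$ has Lipschitz constant at most $1/2$ and moves the center by less than half the radius. It is then a contraction of the ball into itself. Its unique fixed point $\hat\beta$ satisfies $|\hat\beta-\beta_0|\le2|D^{-1}U_n(\beta_0)|=o_p(1)$. Integrating $\nabla U_n$ from $\beta_0$ to $\hat\beta$ and using \eqref{jac} gives \eqref{root}.

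\medskip\noindent\underline{Step 2: the remainders in \eqref{dec}.} We argue one fold and one coordinate at a time.

\smallskip\emph{If $\Lambda^*=\Lambda_0$ and $\hat\eta$ is tame, then $R_1=\negl$.} Condition on the other folds and on all $x_i=(A_i,Z_i)$. The measures $\nu_i=dM_{ji}$ in the fold are independent, centered and bounded. The function $\hat H-H^*$ is uniformly $o_p(1)$, and with probability tending to one it lies in a Lipschitz image of a small class determined by the conditioning variables. So Lemma \ref{l:max} applies. If instead $\hat\eta$ is predictable, truncate $\hat H-H^*$ at deterministic levels $\pm\delta_n\to0$, chosen so that nothing changes with probability tending to one. By \eqref{iso} in the filtration of the whole sample, the truncated average has second moment at most $\delta_n^2/n$.

\smallskip\emph{If $\eta^*=\eta_0$ and $\hat\Lambda$ is tame, then $R_2=\negl$.} By \eqref{parts},
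\begin{equation}\label{R2}
R_2=\Pn\int(\hat\Lambda-\Lambda^*)(t,Z)\,\nu_{H^*Y}(dt).
\end{equation}
Condition on the other folds and on all $x_i=Z_i$. The measures $\nu_{H^*Y}$ in the fold are independent and bounded, and they are centered by \eqref{bal}. So Lemma \ref{l:max} applies again.

\smallskip\emph{In all cases $|R_3|\lesssim\rho_n$.} We have $\hat H-H^*=g\,(\hat\eta-\eta^*)$, where the row vector $g$ is the average of $\partial_\eta H$ over the segment from $\eta^*$ to $\hat\eta$. Thus $\|gY\|_V\lesssim1$. Apply the second bound in \eqref{two} with $f=gY$ and $F=\int_0^{\,\cdot}(\hat\eta-\eta^*)\,d(\hat\Lambda_j-\Lambda_j^*)$.

\medskip\noindent\underline{Step 3: the three cases.} In every case $\rho_n=\negl$, by hypothesis or by Lemma \ref{l:lin}, so $R_3=\negl$.

In case (a), $R_2=\negl$ by Step 2. Also $\hat H-H^*=\partial_\eta H^*(\hat\eta-\eta_0)+O_p(n^{-1})$ uniformly. Lemma \ref{l:lin}(i) with $\nu=\partial_{\eta_k}H^*\,dM_j^*$, summed over $k=1,2,3$, gives $R_1=\Pn\xi+\negl$.

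In case (b), $R_1=\negl$ by Step 2. Lemma \ref{l:lin}(i) applied to \eqref{R2}, which holds for any $\eta^*$, gives $-R_2=\Pn\xi+\negl$. Under the alternative hypothesis \eqref{high}, these expansions of $R_1$ and $-R_2$ are given directly.

In case (c), both $R_1$ and $R_2$ are $\negl$ by Step 2.

So in each case $U_n(\beta_0)=\Pn\psi+\negl$, where $\psi$ has mean zero and finite variance. The central limit theorem and \eqref{root} give the limit law. In case (c) the form of the variance follows from \eqref{iso} and Lemma \ref{l:D}(i). Its estimator is consistent by the law of large numbers, because $\|H(\cdot\,;\hat\beta_+,\hat\eta)-H_0\|=o_p(1)$. \qed

\subsection{Proof of Lemma \ref{l:D}}

If $\Lambda^*=\Lambda_0$, then $v_j=0$ because $M_j^*$ is a martingale. If $\eta^*=\eta_0$, then \eqref{bal} gives $w_j=w=E\int\omega\,dt>0$, where $\omega=E(H_0AY|Z)=\kappa_0\pi_0(1-\pi_0)e^{-\Lambda_{+0}}$. This proves (i).

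In (ii), $H^*$ and $A-q_j$ never have opposite signs, so $w_j=E\int|H^*|\,|A-q_j|\,Y\,dt$. This is positive because $E(|H^*|Y\,|\,A,Z)>0$ and $E(|A-q_j|\,|\,Z)\ge c$.

In (iii), $\det D=w^{J-1}(w+v_+)$. We have $\partial_{\beta_+}H=(At+\partial_{\beta_+}\log\kappa)H$ with $\kappa$ free of $A$, so \eqref{bal} gives $v_j=E\int t\,\omega\,d(\Lambda_j^*-\Lambda_{j0})$. Put $\ell=\min(\beta_{+0},0)$, $k=\kappa_0e^{\ell t}$ and $F=te^{-\Lambda_{+0}-\ell t}$. Differentiating $F$ shows that
\[
w+v_+=E\Big[\pi_0(1-\pi_0)\Big\{\int k\,dF+\int kF\,d(\Lambda_+^*+\ell t)\Big\}\Big].
\]
The second integral is nonnegative by hypothesis. For both scores $k$ is positive and nonincreasing, because $-\ell\ge0$ and $\beta_{+0}-\ell\ge0$. So $\nu_k$ is a positive measure, and \eqref{parts} gives $\int k\,dF\ge k(\tau)F(\tau)>0$. \qed

\end{document}
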